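\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathsf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\rmV}{\mathrm{V}}
\newcommand{\rmQ}{\mathrm{Q}}
\newcommand{\rms}{\mathrm{s}}
\newcommand{\rmc}{\mathrm{c}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e},k,n}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Minimax Dispersion of Joint Source-Channel Coding under Conditional Second-Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real source is to be sent over a power-constrained additive channel under a quadratic excess-distortion criterion. The encoder and decoder share randomness. They know only a bound on the second moment of each source symbol and each noise symbol given the past. We determine the largest source length that can be guaranteed with $n$ channel uses and a fixed excess-distortion probability, up to a remainder $O(\log n)$. It is that of a Gaussian source over a Gaussian channel. Thus the Gaussian pair is least favorable to second order, even among laws with heavy tails or memory. In contrast, the dispersion that Zhou, Tan and Motani obtained with Gaussian codebooks and nearest neighbor rules, for memoryless laws with finite sixth moments, grows without bound with the fourth moments. For each fixed memoryless pair that meets the moment bounds and is not the least favorable Gaussian pair, our code also strictly exceeds the first-order rate of their scheme. Finally, the minimax moderate deviations constant is the Gaussian one for every vanishing backoff of larger order than $\sqrt{n^{-1}\log n}$, with no assumption on exponential moments.
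\end{abstract}

\section{Introduction}
Joint source-channel coding (JSCC) asks how many source symbols $k$ can be conveyed in $n$ channel uses within a distortion level $D$. For memoryless systems, the best ratio $k/n$ tends to the capacity divided by the rate-distortion function~\cite{shannon}. If the distortion may exceed $D$ with probability $\varepsilon$, the best $k$ differs from this first-order prediction by a multiple of $\sqrt n$, which is governed by the dispersion~\cite{wik,kv}. The codes behind these results are designed for a known source and a known channel.

Often only the powers of the source and the noise are known. Lapidoth proved that this suffices at first order. Gaussian codebooks with minimum distance rules attain the Gaussian capacity for any ergodic noise of the given power~\cite{lap96}, and the Gaussian rate-distortion function for any ergodic source of the given power~\cite{lap97}. The second-order terms of these two schemes were found in~\cite{std} and~\cite{ztmrd}. Zhou, Tan and Motani~\cite{ztm} merged the two into a nearest neighbor JSCC (NN-JSCC) scheme. Their main theorem concerns a memoryless source $S$ and memoryless noise $Z$ with $\E[S^2]=\sigma^2$, $\E[Z^2]=1$ and finite sixth moments. With a spherical channel codebook of power $P$, the scheme conveys
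\begin{align}
k=n\rho^*-\sqrt{n\rmV_{\rm NN}}\,\rmQ^{-1}(\varepsilon)+o(\sqrt n),\qquad
\rmV_{\rm NN}:=\frac1{\rmR^2}\bigg(\rho^*\frac{\E[S^4]-\sigma^4}{4\sigma^4}+\frac{P^2(\E[Z^4]-1)+4P}{4(P+1)^2}\bigg)\label{eq:ztm}
\end{align}
symbols. Here $\rmC$ and $\rmR$ are the Gaussian capacity and rate-distortion function, and $\rho^*=\rmC/\rmR$.

The expansion \eqref{eq:ztm} is tight for that ensemble, and $\rmV_{\rm NN}$ is unbounded over laws with the given powers. For $\varepsilon<1/2$, a designer who knows only the powers therefore obtains no second-order guarantee from it. We show that the dependence on fourth moments is a feature of the scheme and can be removed. With a different source codebook and decoding metric, one code attains the Gaussian dispersion for all of these laws at once, and for many more.

\subsection{Main Contributions and Related Works}
All our results concern codes with common randomness, as in~\cite{ztm}, and with a power constraint on every codeword.
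\begin{enumerate}
\item We construct a code that conveys $n\rho^*-\sqrt{n\rmV}\rmQ^{-1}(\varepsilon)-O(\log n)$ symbols, where $\rmV$ is the dispersion of the Gaussian pair. The guarantee is uniform over all laws whose conditional second moments, given the past, are at most $\sigma^2$ for the source and $1$ for the noise. No higher moment, stationarity or independence is assumed. No code can improve the guarantee by more than $O(\log n)$ (Theorem~\ref{thm:second}).
\item For each fixed memoryless pair within these moment bounds, other than the Gaussian pair with powers $\sigma^2$ and $1$, the same code is reliable at a ratio strictly above $\rho^*$ (Theorem~\ref{thm:strict}). It thus matches \eqref{eq:ztm} for the Gaussian pair, and exceeds it by a term linear in $n$ for every other pair covered by \eqref{eq:ztm}.
\item Over the class in 1), the minimax moderate deviations constant is $1/(2\rmV)$ for the backoff sequences considered in~\cite{ztm} (Theorem~\ref{thm:md}). The corresponding result for NN-JSCC requires exponential moments of $S^2$ and $Z^2$.
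\end{enumerate}

The expansion for the Gaussian pair, and hence the second-order converse that we use, is due to Kostina and Verd\'u~\cite[Theorem~19]{kv}. The new part is the uniform achievability. That Gaussian laws are the unique worst case at first order is classical; see~\cite{gkm} for a recent account on the channel side. Polyanskiy~\cite{pol} found the dispersion of compound channels with finite alphabets under regularity conditions. Mahmood, Viswanathan and Du~\cite{mvd} recently studied JSCC with a known source and an unknown channel. Their second-order universal codes cover block erasure channels and Gaussian channels of unknown noise power, but not non-Gaussian additive noise or unknown sources. The known ingredients of our construction are credited in Section~\ref{sec:motivation}.

\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:setup} describes the model and the code, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofsecond} proves Theorems~\ref{thm:second} and~\ref{thm:strict}, and Section~\ref{sec:proofmd} proves Theorem~\ref{thm:md}. Four auxiliary lemmas are proved in the Appendix.

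\section{The Joint Source-Channel Coding Setup}\label{sec:setup}
\subsection{Notation}
Logarithms are natural, $[1:m]=\{1,\ldots,m\}$, and $d(s^k,\hat s^k)=\|s^k-\hat s^k\|^2/k$. We write $g$ for the standard Gaussian density in any dimension and $\rmQ$ for the Gaussian tail function. The symbols $G$ and $G^m$ denote a standard Gaussian variable and vector, independent of the source and the noise. Clipping at level $\tau$ is denoted by $[x]_\tau:=\max\{-\tau,\min\{x,\tau\}\}$. The Hermite polynomials are defined by $e^{yx-y^2/2}=\sum_pH_p(x)y^p/p!$, so that $H_4(x)=x^4-6x^2+3$. For a martingale $A$, we write $\langle A\rangle$ for the sum of the conditional variances of its increments. The letters $K$ and $c$ stand for positive constants that depend only on $P$ and $D/\sigma^2$ and may change from line to line. They never depend on the law of the source or the noise.

\subsection{System Model}
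Fix $P>0$ and $0<D<\sigma^2$. The channel is $Y^n=X^n+Z^n$. Let $\calP_{k,n}$ be the set of laws of $(S^k,Z^n)$ such that, almost surely and for every $i$,
\begin{align}
\E[S_i^2\,|\,S^{i-1}]\le\sigma^2,\qquad \E[Z_i^2\,|\,S^k,Z^{i-1}]\le1.\label{eq:class}
\end{align}
A \emph{memoryless pair} consists of an i.i.d.\ source and i.i.d.\ noise that are independent of each other. The \emph{Gaussian pair} is the memoryless pair with $S\sim\mathcal N(0,\sigma^2)$ and $Z\sim\mathcal N(0,1)$.

A \emph{$(k,n)$-code} is a random pair of maps $f:\bbR^k\to\bbR^n$ and $\phi:\bbR^n\to\bbR^k$, independent of $(S^k,Z^n)$, with $\|f(s^k)\|^2\le nP$ for all $s^k$. Dividing the source by $\sigma$ and $D$ by $\sigma^2$ does not change the problem, so we take $\sigma=1$ in the construction and in all proofs.

Our code has one parameter $\ell\ge1$. Put
\begin{align}
a:=1-D,\qquad \alpha:=\frac P{1+P},\qquad \tau:=6\sqrt{\frac{\ell}{\min\{a,\alpha\}}},\qquad \bar H_p(u):=H_p([u]_{2\tau})-\E[H_p([G]_{2\tau})].
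\end{align}
Form a list of functions $h_1,h_2,\ldots$ in the following order.
\begin{itemize}
\item First comes $h_1=0$.
\item Next come those functions $\pm2^{-i}\bar H_p$, with $p\in\{4,8\}$ and $i\in[1:\lfloor\ell\rfloor]$, that are bounded in absolute value by $1/2$. There are at most $4\ell$ of them.
\item Last come the functions $u\mapsto\theta(\cos(yu)-e^{-y^2/2})$ and $u\mapsto\theta\sin(yu)$, with $\theta$ and $y$ rational and $|\theta|\le1/4$, in an order that does not depend on $\ell$.
\end{itemize}
Every $h_j$ satisfies $|h_j|\le1/2$ and $\E[h_j(G)]=0$. With $\omega_j:=1/(j(j+1))$, the formulas
\begin{align}
r_j(u):=(1-e^{-\ell})\,g(u)\big(1+h_j(u)\big)+\frac{e^{-\ell}}{\pi(1+u^2)},\qquad r(u^m):=\sum_{j\ge1}\omega_j\prod_{i=1}^mr_j(u_i)\label{eq:r}
\end{align}
therefore define probability densities on $\bbR$ and $\bbR^m$. Both take values in $(0,1]$.

\begin{definition}\label{def:code}
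Let $M:=\lceil(2\pi e(1+P))^{n/2}\rceil$. The \emph{mixture code} with parameter $\ell$ has the following parts.
\begin{enumerate}
\item The codewords $\hat S^k(i)$ and $X^n(i)$, $i\in[1:M]$, are all independent. Each $\hat S^k(i)/\sqrt a$ has density $r$. Each $X^n(i)$ is uniform on the ball of radius $\sqrt{nP}$.
\item The encoder sends $X^n(J)$, where $J$ is the least index with $d(S^k,\hat S^k(J))\le D$. If there is no such index, it sends $X^n(1)$.
\item The decoder outputs $\hat S^k(\hat J)$, where
\begin{align}
\hat J:=\argmin_{i\in[1:M]}\bigg\{-\log r\Big(\frac{\alpha Y^n-X^n(i)}{\sqrt\alpha}\Big)+\log i\bigg\}\label{eq:decoder}
\end{align}
and ties go to the least index.
\end{enumerate}
\end{definition}

\subsection{Motivation for and Remarks on the System Model}\label{sec:motivation}
If $r$ were Gaussian and the channel codewords had equal norms, \eqref{eq:decoder} would minimize $\|X^n(i)-Y^n\|^2+2\log i$. This is the regularized rule of~\cite{ztm}, with the index in place of the size of a subcodebook. The essential change is the density $r$, which has three kinds of components.

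The Cauchy term makes very large symbols cheap, so that the code performs essentially as well as if the source and the noise had been clipped at $\tau$. The Hermite terms deal with the fourth moments of the clipped symbols. Roughly, a departure $\delta$ from the Gaussian fourth moment moves the relevant quantile by order $\sqrt n\,\delta$ nats, while a suitable Hermite component saves order $n\delta^2$ nats. The saving covers the loss unless both are small. The trigonometric terms are used only for Theorem~\ref{thm:strict}.

Several ingredients are known. Encoding by the first match and penalizing late indices follows~\cite{kv,la,mvd}. Mixture codebooks appear in~\cite{kz}, and combining a family of metrics is a standard device of universal decoding~\cite{fl}. Decoding from the scaled residual $\alpha Y^n-X^n$ goes back to~\cite{ez}. Contaminated Gaussian densities come from robust statistics~\cite{huber}, and Hermite perturbations of Gaussian laws were used in network information theory in~\cite{az}.

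\subsection{Definitions}
For a given code and law, the excess-distortion probability is
\begin{align}
\Pe:=\Pr\big\{d\big(S^k,\phi(f(S^k)+Z^n)\big)>D\big\},
\end{align}
where the probability includes the randomness of the code.

\begin{definition}
Let $\Pe^*:=\inf\sup_{\calP_{k,n}}\Pe$, with the infimum over all $(k,n)$-codes. For $\varepsilon\in(0,1)$, let $k^*(n,\varepsilon):=\sup\{k:\Pe^*\le\varepsilon\}$. The \emph{minimax second-order coding rate} is
\begin{align}
L^*(\varepsilon):=\limsup_{n\to\infty}\frac{n\rho^*-k^*(n,\varepsilon)}{\sqrt n}.
\end{align}
\end{definition}

\begin{definition}
As in~\cite{ztm}, we call $\{\eta_n\}$ a \emph{moderate deviations sequence} if $\eta_n\to0$ and $\eta_n\sqrt{n/\log n}\to\infty$. With $k=\lfloor n(\rho^*-\eta_n)\rfloor$, the \emph{minimax moderate deviations constant} is
\begin{align}
\nu^*:=\lim_{n\to\infty}-\frac{\log\Pe^*}{n\eta_n^2},
\end{align}
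provided that the limit exists.
\end{definition}

\section{Main Results and Discussions}\label{sec:results}
\subsection{Preliminaries}
The first- and second-order quantities of the Gaussian pair are
\begin{align}
\rmC:=\frac12\log(1+P),\quad \rmR:=\frac12\log\frac{\sigma^2}D,\quad \rho^*:=\frac\rmC\rmR,\quad
\rmV_\rmc:=\frac{P(P+2)}{2(P+1)^2},\quad \rmV:=\frac{\rho^*/2+\rmV_\rmc}{\rmR^2}.
\end{align}
Note that $\rmV$ is the value of $\rmV_{\rm NN}$ at $\E[S^4]=3\sigma^4$ and $\E[Z^4]=3$. For given $k$ and $n$, write
\begin{align}
\Delta:=n\rmC-k\rmR,\qquad v:=\frac k2+n\rmV_\rmc.
\end{align}

\subsection{Second-Order Asymptotics}
\begin{theorem}\label{thm:second}
There are constants $K$ and $n_0$, depending only on $P$ and $D/\sigma^2$, with the following property. For all $n\ge n_0$ and all $k$ with $|\Delta|\le\sqrt{n\log n}$, the mixture code with $\ell=\log n$ satisfies
\begin{align}
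\sup_{\calP_{k,n}}\Pe\le\rmQ\Big(\frac\Delta{\sqrt v}\Big)+\frac{K\log n}{\sqrt n}.\label{eq:ach}
\end{align}
Moreover, for every $\varepsilon\in(0,1)$,
\begin{align}
k^*(n,\varepsilon)=n\rho^*-\sqrt{n\rmV}\,\rmQ^{-1}(\varepsilon)+O(\log n),\label{eq:kstar}
\end{align}
and the mixture code attains this expansion. In particular, $L^*(\varepsilon)=\sqrt\rmV\,\rmQ^{-1}(\varepsilon)$.
\end{theorem}

Light-tailed laws have $\rmV_{\rm NN}<\rmV$, so Theorem~\ref{thm:second} alone would leave room for NN-JSCC to be better for them. The next theorem rules this out.

\begin{theorem}\label{thm:strict}
Fix a memoryless pair with $\E[S^2]\le\sigma^2$ and $\E[Z^2]\le1$ that is not the Gaussian pair. There is a number $\rho>\rho^*$, depending on the pair, such that the mixture code with $\ell=\log n$ has $\Pe=O(1/n)$, uniformly over $\rho^*n/2\le k\le\rho n$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofsecond}. We add four comments.

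First, \eqref{eq:kstar} is also the expansion for a code that is designed for the Gaussian pair alone~\cite[Theorem~19]{kv}. Protection against the whole class $\calP_{k,n}$ therefore costs only $O(\log n)$ source symbols. For the same reason, \eqref{eq:kstar} holds for every subclass that contains the Gaussian pair, including the class studied in~\cite{ztm}.

Second, NN-JSCC with a spherical channel codebook is not minimax for any $\varepsilon\ne1/2$. For $\varepsilon<1/2$, the supremum of $\sqrt{\rmV_{\rm NN}}\rmQ^{-1}(\varepsilon)$ over the laws in~\cite{ztm} is infinite. For $\varepsilon>1/2$, a source on $\{\pm\sigma\}$ and noise on $\{\pm1\}$ give a value larger than $L^*(\varepsilon)$. Law by law, the second-order rate of the mixture code equals that of NN-JSCC for the Gaussian pair, and is $-\infty$ for every other pair in~\cite{ztm}. This does not contradict the converse in~\cite{ztm}, which applies to their ensemble only. The i.i.d.\ Gaussian channel codebook also studied there has a dispersion larger than $\rmV_{\rm NN}$ and does not obey the power constraint on every codeword.

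Third, the conditioning in \eqref{eq:class} cannot simply be dropped. Let $\varepsilon<1/2$ and take a Gaussian source. Let the noise be white Gaussian of variance $1/(2\varepsilon)$ with probability $2\varepsilon$, and zero otherwise. Then $\E[Z_i^2]=1$. A code with $\Pe\le\varepsilon$ must fail with probability at most $1/2$ on a Gaussian channel of signal-to-noise ratio $2\varepsilon P$. By the converse in Section~\ref{sec:converse}, its ratio $k/n$ is then asymptotically at most $\log(1+2\varepsilon P)/(2\rmR)<\rho^*$.

Finally, the results are asymptotic, and we have not tried to make $K$ or $n_0$ small. We do not determine the coefficient of $\log n$ in \eqref{eq:kstar}, nor whether common randomness can be dispensed with.

\subsection{Moderate Deviations}
\begin{theorem}\label{thm:md}
For every moderate deviations sequence $\{\eta_n\}$,
\begin{align}
\nu^*=\frac1{2\rmV},
\end{align}
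and this constant is attained by the mixture code with $\ell=2\log(1/\eta_n)$.
\end{theorem}

The proof is in Section~\ref{sec:proofmd}. For comparison, \cite[Theorem~2]{ztm} gives the constant $1/(2\rmV_{\rm NN})$ for the spherical channel codebook, under assumptions that include finite cumulant generating functions of $S^2$ and $Z^2$ near the origin. In Theorem~\ref{thm:md}, the excess-distortion probability decays faster than any power of $n$ even if no moment above the second is finite.

\section{Proof of Second-Order Asymptotics (Theorems~\ref{thm:second} and~\ref{thm:strict})}\label{sec:proofsecond}
\subsection{Preliminaries}
The estimates below involve a free parameter $t$, so that they serve both asymptotic regimes. In Lemmas~\ref{lem:letter}--\ref{lem:main} we assume that the law lies in $\calP_{k,n}$ and that
\begin{align}
\frac{\rho^*}2\le\frac kn\le2\rho^*,\qquad \ell_0\le\ell\le\log n\le t\le n\ell^{-40},\label{eq:range}
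\end{align}
where $\ell_0$ is a sufficiently large constant depending only on $P$ and $D$.

\subsubsection{Statistics of the Clipped Symbols}
We treat the source and the noise together. Let $(T_i,m,b,b')$ stand for $(S_i,k,a,a^{-1/2})$ on the source side and for $(Z_i,n,\alpha,\alpha^{1/2})$ on the channel side. Subscripts $\rms$ and $\rmc$ mark the side when needed. Let $\calF_{i-1}$ be the $\sigma$-field generated by the symbols that precede $T_i$ in $(S_1,\ldots,S_k,Z_1,\ldots,Z_n)$. Put $\tilde T_i:=[T_i]_\tau$ and define the random variables
\begin{align}
\beta:=1-\frac1m\sum_{i=1}^m\E[\tilde T_i^2|\calF_{i-1}],\qquad
\kappa:=\frac1m\sum_{i=1}^m\E[H_4(\tilde T_i)|\calF_{i-1}],\qquad
A:=\|\tilde T^m\|^2-m(1-\beta).
\end{align}
By \eqref{eq:class}, $\beta\in[0,1]$. The variable $A$ is the final value of a martingale whose increments are bounded by $\tau^2\le K\ell$. With $x:=\E[\tilde T_i^2|\calF_{i-1}]\in[0,1]$, we have
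\begin{align}
\mathrm{Var}[\tilde T_i^2|\calF_{i-1}]-2=\E[H_4(\tilde T_i)|\calF_{i-1}]-(1-x)(5-x).
\end{align}
Summing over $i$ gives
\begin{align}
|\langle A\rangle-2m|\le m(|\kappa|+5\beta).\label{eq:varA}
\end{align}
Now set
\begin{align}
\Theta:=\frac{A_\rms+\alpha A_\rmc}2,\qquad \bar w:=n\alpha(1-\alpha),\qquad \delta:=|\kappa_\rms|+\beta_\rms+|\kappa_\rmc|+\beta_\rmc.
\end{align}
We view $\Theta$ as a martingale with $k+n$ increments. Since $\rmV_\rmc=\alpha^2/2+\alpha(1-\alpha)$, \eqref{eq:varA} implies
\begin{align}
|\langle\Theta\rangle+\bar w-v|\le Kn\delta.\label{eq:var}
\end{align}
We will use Freedman's inequality~\cite{freedman}: a martingale $A$ that starts at zero and has increments bounded by $B$ satisfies
\begin{align}
\Pr\{|A|\ge x,\ \langle A\rangle\le y\}\le2\exp\Big(-\frac{x^2}{2(y+Bx)}\Big),\qquad x,y>0.\label{eq:freedman}
\end{align}

\subsubsection{A One-Shot Bound}
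By Stirling's formula, the volume $\Upsilon_m(x)$ of a ball of radius $\sqrt{mx}$ in $\bbR^m$ satisfies
\begin{align}
\frac{(2\pi ex)^{m/2}}{K\sqrt m}\le\Upsilon_m(x)\le(2\pi ex)^{m/2}.\label{eq:vol}
\end{align}
Define
\begin{align}
\Psi(s^k):=\Pr\{d(s^k,\hat S^k(1))\le D\},\qquad
q(x^n,y^n):=\Upsilon_n(P)\,\alpha^{-n/2}\,r\Big(\frac{\alpha y^n-x^n}{\sqrt\alpha}\Big).
\end{align}

\begin{lemma}\label{lem:oneshot}
Let $X^n$ be uniform on the ball of radius $\sqrt{nP}$ and independent of $(S^k,Z^n)$. The mixture code satisfies
\begin{align}
\Pe\le\E[\min\{1,e^\Omega\}],\qquad\text{where}\quad\Omega:=-\log\Psi(S^k)-\log q(X^n,X^n+Z^n).
\end{align}
\end{lemma}
This is a variant of~\cite[Theorem~4]{la} and~\cite[Proposition~1]{mvd}. Appendix~\ref{app:oneshot} gives a direct proof, which allows the noise to depend on the source.

\subsubsection{Comparison of the Mixture with the Gaussian Density}
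On either side, define for real $x$ and $w$
\begin{align}
\tilde u(x,w)&:=\sqrt b\,[x]_\tau+\sqrt{1-b}\,w,& u(x,w)&:=\tilde u(x,w)+b'(x-[x]_\tau),\\
\Lambda_j(x,w)&:=\frac{g(\tilde u(x,w))}{r_j(u(x,w))},& \lambda_j(x)&:=\E[\Lambda_j(x,G)].
\end{align}
Thus $\Lambda_j$ compares the Gaussian density at the clipped argument with $r_j$ at the true argument. Let
\begin{align}
\Gamma_j:=\sum_{i=1}^m\E\big[(h_j-2h_j^2)(\tilde u(T_i,G))\,\big|\,\calF_{i-1}\big].
\end{align}

\begin{lemma}\label{lem:letter}
On either side and for every $j$,
\begin{align}
\E\Big[e^{\Gamma_j}\prod_{i=1}^m\lambda_j(T_i)\Big]\le\exp(Kne^{-\ell}).
\end{align}
\end{lemma}

\begin{lemma}\label{lem:ball}
Let $s^k\in\bbR^k$ and $\tilde s_i:=[s_i]_\tau$. For every $j$ and every number $\beta\in[0,1]$,
\begin{align}
-\log\Psi(s^k)\le k\rmR+\frac{\|\tilde s^k\|^2-k+Dk\beta}2+K\big(\|\tilde s^k\|-\sqrt{k(1-\beta)}\big)^2+\sum_{i=1}^k\log\lambda_j(s_i)-\log\omega_j+K\log n.
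\end{align}
\end{lemma}
These lemmas are proved in Appendices~\ref{app:letter} and~\ref{app:ball}.

\subsubsection{The Gain from Non-Gaussian Moments}
On either side, define the \emph{gain}
\begin{align}
\gamma:=\frac{bm\beta}4+\sup_j\,(\Gamma_j+2\log\omega_j).\label{eq:gamma}
\end{align}
The term $j=1$ shows that $\gamma\ge-2\log2$. The following lemma, proved in Appendix~\ref{app:gain}, says that the gain is at least quadratic in the quantity $\delta$ of \eqref{eq:var} when $\delta$ is small.

\begin{lemma}\label{lem:gain}
Almost surely, $\gamma_\rms+\gamma_\rmc\ge cn\min\{\delta,\ell^{-9}\}^2-K(\ell+ne^{-\ell})$.
\end{lemma}

\subsection{Achievability Proof}
The next lemma collects the preceding estimates. We prove it at the end of this subsection.

\begin{lemma}\label{lem:main}
Let $N$ be a standard Gaussian variable independent of $(S^k,Z^n)$. The mixture code satisfies
\begin{align}
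\Pe\le\Pr\Big\{\Theta+\sqrt{\bar w}N+\frac Kn(A_\rms^2+A_\rmc^2)\ge\Delta+\gamma_\rms+\gamma_\rmc-K(t+ne^{-\ell})\Big\}+Ke^{-t}.\label{eq:master}
\end{align}
If in addition $|\Delta|\le n\ell^{-19}$, then for a constant $K_1$ and the event $\calG:=\{\delta\le\ell^{-9},\ |A_\rms|+|A_\rmc|\le K_1\sqrt{nt}\}$,
\begin{align}
\Pe\le\Pr\big\{\calG,\ \Theta+\sqrt{\bar w}N\ge\Delta+cn\delta^2-K(t+ne^{-\ell})\big\}+Ke^{-t}.\label{eq:reduced}
\end{align}
\end{lemma}

To prove \eqref{eq:ach}, take $\ell=t=\log n$ and $|\Delta|\le\sqrt{n\ell}$. All the assumptions of Lemma~\ref{lem:main} hold for large $n$. Integrating over $N$ in \eqref{eq:reduced} gives
\begin{align}
\Pe\le\E\bigg[1_\calG\,\rmQ\Big(\frac{\Delta-\Theta+cn\delta^2-K\ell}{\sqrt{\bar w}}\Big)\bigg]+\frac Kn.
\end{align}

We first use the gain to replace $\bar w$ by the random variance $w_*:=v-\langle\Theta\rangle$. On $\calG$ we have $|\Delta-\Theta|\le K\sqrt{n\ell}$, and \eqref{eq:var} gives $|w_*-\bar w|\le Kn\delta\le\bar w/2$. Hence $|\bar w^{-1/2}-w_*^{-1/2}|\le K\delta/\sqrt n$, and on $\calG$
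\begin{align}
\frac{\Delta-\Theta+cn\delta^2-K\ell}{\sqrt{\bar w}}
&\ge\frac{\Delta-\Theta}{\sqrt{w_*}}-K\sqrt\ell\,\delta+c\sqrt n\,\delta^2-\frac{K\ell}{\sqrt n}\\
&\ge\frac{\Delta-\Theta}{\sqrt{w_*}}-\frac{K\ell}{\sqrt n},\label{eq:trade}
\end{align}
where \eqref{eq:trade} follows by minimizing the quadratic in $\delta$. Let $F(x,w):=\rmQ((\Delta-x)/\sqrt w)$. Since $\rmQ$ is decreasing and Lipschitz,
\begin{align}
\Pe\le\E[1_\calG F(\Theta,w_*)]+\frac{K\ell}{\sqrt n}.\label{eq:F}
\end{align}

The variances $\langle\Theta\rangle$ and $w_*$ add up to the constant $v$, so we can apply Lindeberg's replacement method for martingales (cf.~\cite{bolthausen}). Let $\xi_1,\ldots,\xi_{k+n}$ be the increments of $\Theta$, each replaced by zero if the sum of the conditional variances up to and including it exceeds $v-\bar w/2$. This rule is predictable, so the $\xi_i$ are martingale differences bounded by $K\ell$. Let $\varsigma_i^2$ be their conditional variances, and put
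\begin{align}
x_i:=\xi_1+\cdots+\xi_i,\qquad w_i:=v-\varsigma_1^2-\cdots-\varsigma_i^2\ge\bar w/2.
\end{align}
On $\calG$ we have $w_*\ge\bar w/2$, so no increment is replaced and $(x_{k+n},w_{k+n})=(\Theta,w_*)$.

Condition on the first $i-1$ symbols. This fixes $x_{i-1}$, $\varsigma_i$ and $w_i$. Since $F(x,w)=\Pr\{x+\sqrt wG\ge\Delta\}$, the conditional mean of $F(x_{i-1}+\varsigma_iG,w_i)$ is $F(x_{i-1},w_{i-1})$. The variables $\xi_i$ and $\varsigma_iG$ have the same first two conditional moments, and their third absolute conditional moments are at most $K\ell\varsigma_i^2$. Also $|\partial_x^3F(x,w)|\le Kn^{-3/2}$ for $w\ge\bar w/2$. Taylor's theorem therefore gives
\begin{align}
\E[F(x_i,w_i)]-\E[F(x_{i-1},w_{i-1})]\le K\ell n^{-3/2}\,\E[\varsigma_i^2].
\end{align}
Summing over $i$ and using $\sum_i\varsigma_i^2\le v\le Kn$, we obtain
\begin{align}
\E[1_\calG F(\Theta,w_*)]\le\E[F(x_{k+n},w_{k+n})]\le F(0,v)+\frac{K\ell}{\sqrt n}.
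\end{align}
Together with \eqref{eq:F}, this proves \eqref{eq:ach}.

Now fix $\varepsilon\in(0,1)$. If $k=n\rho^*-\sqrt{n\rmV}\rmQ^{-1}(\varepsilon)-y$ with $y=O(\log n)$, then $|\Delta|=O(\sqrt n)$ and $v=n\rmR^2\rmV+O(\sqrt n)$, so that
\begin{align}
\frac\Delta{\sqrt v}=\rmQ^{-1}(\varepsilon)+\frac y{\sqrt{n\rmV}}+O\Big(\frac1{\sqrt n}\Big).\label{eq:invert}
\end{align}
Take $y$ to be a sufficiently large multiple of $\log n$, rounded so that $k$ is an integer. The right side of \eqref{eq:ach} is then below $\varepsilon$ for large $n$. This proves the lower bound in \eqref{eq:kstar}.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We bound the two parts of $\Omega$ in turn.

\emph{The source part.} By Lemma~\ref{lem:letter}, Markov's inequality and $\sum_j\omega_j=1$, with probability at least $1-e^{-t}$ we have
\begin{align}
\sum_{i=1}^k\log\lambda_j(S_i)\le-\Gamma_j-\log\omega_j+t+Kne^{-\ell}\quad\text{for all }j.
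\end{align}
Apply Lemma~\ref{lem:ball} with $\beta=\beta_\rms$. Its second term equals $(A_\rms-ak\beta_\rms)/2$. The square in its third term is at most $2A_\rms^2/k$ if $\beta_\rms\le1/2$, and at most $|A_\rms|\le2\beta_\rms|A_\rms|$ otherwise. By the inequality of arithmetic and geometric means, $K\beta_\rms|A_\rms|\le ak\beta_\rms/4+K'A_\rms^2/k$ for another constant $K'$. Optimizing over $j$, we find that with probability at least $1-e^{-t}$,
\begin{align}
-\log\Psi(S^k)\le k\rmR+\frac{A_\rms}2-\gamma_\rms+\frac{KA_\rms^2}n+K(t+ne^{-\ell}).\label{eq:sourcepart}
\end{align}

\emph{The channel part.} The vector $W^n:=-X^n/\sqrt P$ is uniform on the ball of radius $\sqrt n$. With $Y^n=X^n+Z^n$,
\begin{align}
\frac{\alpha Y^n-X^n}{\sqrt\alpha}=\sqrt\alpha Z^n+\sqrt{1-\alpha}\,W^n,
\end{align}
and the $i$-th coordinate of this vector is $u(Z_i,W_i)$. Let $\tilde U^n:=\sqrt\alpha\tilde Z^n+\sqrt{1-\alpha}\,W^n$. Keeping only the $j$-th term of $r$, and using \eqref{eq:vol} and $P/\alpha=1+P$, we get
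\begin{align}
-\log q(X^n,Y^n)\le-n\rmC+\frac{\|\tilde U^n\|^2-n}2+\sum_{i=1}^n\log\Lambda_j(Z_i,W_i)-\log\omega_j+K\log n.\label{eq:ch1}
\end{align}
On the ball of radius $\sqrt n$ we have $g\ge(2\pi e)^{-n/2}$. By \eqref{eq:vol}, the density of $W^n$ is therefore at most $K\sqrt n\,g$. So the conditional mean of $\prod_i\Lambda_j(Z_i,W_i)$ given $(S^k,Z^n)$ is at most $K\sqrt n\prod_i\lambda_j(Z_i)$. Lemma~\ref{lem:letter} and Markov's inequality show that, with probability at least $1-e^{-t}$,
\begin{align}
\sum_{i=1}^n\log\Lambda_j(Z_i,W_i)\le-\Gamma_j-\log\omega_j+K(t+ne^{-\ell})\quad\text{for all }j.\label{eq:ch2}
\end{align}
Next, $\|W^n\|^2\le n$ gives
\begin{align}
\frac{\|\tilde U^n\|^2-n}2\le\frac\alpha2(A_\rmc-n\beta_\rmc)+\sqrt{\alpha(1-\alpha)}\,\langle W^n,\tilde Z^n\rangle.\label{eq:ch3}
\end{align}

The first $n$ coordinates of a uniform point on the unit sphere of $\bbR^{n+2}$ are uniform on the unit ball. We may thus write $W^n=\sqrt n\,G^n/\|G^{n+2}\|$. Let $N$ be the component of $G^n$ along $\tilde Z^n$, or along the first axis if $\tilde Z^n=0$. Then $N$ is standard Gaussian and independent of $(S^k,Z^n)$, and
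\begin{align}
\langle W^n,\tilde Z^n\rangle=\sqrt n\,N\,\frac{\|\tilde Z^n\|}{\|G^{n+2}\|}.
\end{align}
By Gaussian concentration, with probability at least $1-4e^{-t}$ we have $|N|\le\sqrt{2t}$ and $\big|\|G^{n+2}\|-\sqrt n\big|\le K\sqrt t\le\sqrt n/2$. Also $\big|\|\tilde Z^n\|-\sqrt n\big|\le(n\beta_\rmc+|A_\rmc|)/\sqrt n$. On this event,
\begin{align}
\big|\langle W^n,\tilde Z^n\rangle-\sqrt nN\big|\le K\sqrt t\Big(\sqrt n\beta_\rmc+\frac{|A_\rmc|}{\sqrt n}+\sqrt t\Big)\le\frac{\alpha n\beta_\rmc}4+\frac{KA_\rmc^2}n+Kt,\label{eq:ch4}
\end{align}
where the last step uses $\beta_\rmc^2\le\beta_\rmc$. Combining \eqref{eq:ch1}--\eqref{eq:ch4}, with probability at least $1-5e^{-t}$,
\begin{align}
-\log q(X^n,Y^n)\le-n\rmC+\frac{\alpha A_\rmc}2+\sqrt{\bar w}N-\gamma_\rmc+\frac{KA_\rmc^2}n+K(t+ne^{-\ell}).\label{eq:channelpart}
\end{align}
Lemma~\ref{lem:oneshot} implies $\Pe\le\Pr\{\Omega\ge-t\}+e^{-t}$. Adding \eqref{eq:sourcepart} and \eqref{eq:channelpart} now proves \eqref{eq:master}.

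\emph{Restriction to $\calG$.} On either side $\langle A\rangle\le Kn\ell^2$. By \eqref{eq:freedman}, with probability at least $1-Ke^{-t}$ we have $|A_\rms|+|A_\rmc|\le K\ell\sqrt{nt}$ and $|N|\le\sqrt{2t}$, and hence
\begin{align}
\Theta+\sqrt{\bar w}N+\frac Kn(A_\rms^2+A_\rmc^2)\le K\ell\sqrt{nt}.\label{eq:crude}
\end{align}
By \eqref{eq:range}, the right side is at most $Kn\ell^{-19}$. If $\delta>\ell^{-9}$ and $|\Delta|\le n\ell^{-19}$, Lemma~\ref{lem:gain} shows that the threshold in \eqref{eq:master} is at least $cn\ell^{-18}-Kn\ell^{-19}$. For $\ell_0$ large, this exceeds the right side of \eqref{eq:crude}. The case $\delta>\ell^{-9}$ thus contributes at most $Ke^{-t}$ to \eqref{eq:master}.

If $\delta\le\ell^{-9}$, then $\langle A\rangle\le3m$ on both sides by \eqref{eq:varA}. Since $\ell\sqrt{nt}\le n$, \eqref{eq:freedman} gives $\Pr\{\delta\le\ell^{-9},\ |A_\rms|+|A_\rmc|>K_1\sqrt{nt}\}\le4e^{-t}$ for $K_1$ large. What remains is the event $\calG$. There $(A_\rms^2+A_\rmc^2)/n\le K_1^2t$, and Lemma~\ref{lem:gain} gives $\gamma_\rms+\gamma_\rmc\ge cn\delta^2-K(t+ne^{-\ell})$. This proves \eqref{eq:reduced}.
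\end{proof}

\subsection{Converse Proof}\label{sec:converse}
The Gaussian pair belongs to $\calP_{k,n}$, so it suffices to bound $\Pe$ from below for this pair. We recall the argument of Kostina and Verd\'u~\cite{kv}. By conditioning, we may take the code to be deterministic. Add one channel use, ignored by the decoder, so that every codeword has squared norm $(n+1)P$. Put
\begin{align}
\jmath(s^k):=k\rmR+\frac{\|s^k\|^2-k}2,\qquad \imath(x;y):=(n+1)\rmC+\frac{\|y\|^2}{2(1+P)}-\frac{\|y-x\|^2}2,\quad x,y\in\bbR^{n+1}.
\end{align}
Then $g(s^k)e^{\jmath(s^k)}=(2\pi eD)^{-k/2}$, and $g(y-x)e^{-\imath(x;y)}$ is a probability density in $y$ that does not depend on $x$. Integrating first over $s^k$ and using \eqref{eq:vol}, we get
\begin{align}
\E\big[e^{\jmath-\imath}\,1\{d(S^k,\phi(Y^n))\le D\}\big]=(2\pi eD)^{-k/2}\Upsilon_k(D)\le1.
\end{align}
Hence $\Pe\ge\Pr\{\jmath-\imath\ge t\}-e^{-t}$ for all $t>0$. By rotational symmetry, the conditional law of $\imath$ given $S^k$ is the same as for the codeword $(\sqrt P,\ldots,\sqrt P)$. Therefore
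\begin{align}
\Pe^*\ge\Pr\{B_\rms+B_\rmc\ge\Delta+\rmC+t\}-e^{-t},\label{eq:conv}
\end{align}
where, with all $S_i$ and $Z_i$ independent and standard Gaussian,
\begin{align}
B_\rms:=\sum_{i=1}^k\frac{S_i^2-1}2,\qquad B_\rmc:=\sum_{i=1}^{n+1}\frac{P(Z_i^2-1)-2\sqrt PZ_i}{2(1+P)}.
\end{align}
These sums are centered and have variances $k/2$ and $(n+1)\rmV_\rmc$. Taking $t=\log n$ and applying the Berry--Esseen theorem, we obtain, for all $k\ge1$ and $n\ge2$,
\begin{align}
\Pe^*\ge\rmQ\Big(\frac\Delta{\sqrt v}\Big)-\frac{K\log n}{\sqrt n}.
\end{align}
Differentiation shows that $\Delta/\sqrt v$ is decreasing in $k$. Use \eqref{eq:invert} with $-y$ a sufficiently large multiple of $\log n$. Then $\Pe^*>\varepsilon$ for that value of $k$ and for all larger ones. This gives the upper bound in \eqref{eq:kstar} and completes the proof of Theorem~\ref{thm:second}.

\subsection{Proof of Theorem~\ref{thm:strict}}
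Choose a side on which the symbol $T$ is not standard Gaussian, and let $U:=\sqrt b\,T+\sqrt{1-b}\,G$. The characteristic function of $U$ is that of $\sqrt b\,T$ multiplied by $e^{-(1-b)y^2/2}$. It therefore differs from $e^{-y^2/2}$ somewhere and, by continuity, at some rational $y$. So one of the functions $\cos(yu)-e^{-y^2/2}$ and $\sin(yu)$ has nonzero mean under the law of $U$. Multiplying it by a small rational $\theta$ of the right sign gives a trigonometric member $h$ of our list with
\begin{align}
\zeta:=\E[h(U)-2h(U)^2]>0.
\end{align}

As $n\to\infty$ we have $\tau\to\infty$, so $\tilde u(T,G)\to U$ almost surely. If $j$ is the index of $h$, bounded convergence shows that $\Gamma_j$, which is not random here, equals $m(\zeta+o(1))$. Moreover $j\le4\ell+O(1)$, so $-\log\omega_j=O(\log\log n)$. The gain on the other side is at least $-2\log2$. Hence there is $\zeta'>0$ such that $\gamma_\rms+\gamma_\rmc\ge2\zeta'n$ for all large $n$ and all $k$ allowed by \eqref{eq:range}.

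Set $\rho:=\min\{2\rho^*,\rho^*+\zeta'/\rmR\}$ and $t=\log n$. For $\rho^*n/2\le k\le\rho n$ we have $\Delta\ge-\zeta'n$, so the threshold in \eqref{eq:master} is at least $\zeta'n-K\log n$. The bound \eqref{eq:crude} does not depend on $\Delta$, and its right side is $o(n)$. Thus $\Pe\le K/n$ for all large $n$.

\section{Proof of Moderate Deviations Asymptotics (Theorem~\ref{thm:md})}\label{sec:proofmd}
\subsection{Preliminaries}
Let $k=\lfloor n(\rho^*-\eta_n)\rfloor$, $\ell=2\log(1/\eta_n)$ and $t=n\eta_n^{3/2}$. Then
\begin{align}
\Delta=n\eta_n\rmR+O(1),\qquad \frac{\Delta^2}{2v}=(1+o(1))\frac{n\eta_n^2}{2\rmV},\qquad t+ne^{-\ell}=o(\Delta),\qquad \frac t{n\eta_n^2}\to\infty.\label{eq:mdscales}
\end{align}
For large $n$, both \eqref{eq:range} and $|\Delta|\le n\ell^{-19}$ hold. All $o(1)$ terms below are uniform over $\calP_{k,n}$.

\subsection{Achievability Proof}
Let $z:=\Delta/v$. Then $z=O(\eta_n)$, so $z\ell\to0$. The increments of $\Theta$ are bounded by $K\ell$. Applying $e^x\le1+x+x^2e^{|x|}/2$ to each increment in turn, we get
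\begin{align}
\E\Big[\exp\Big(z(\Theta+\sqrt{\bar w}N)-\frac{z^2}2e^{Kz\ell}(\langle\Theta\rangle+\bar w)\Big)\Big]\le1.
\end{align}
On $\calG$, \eqref{eq:var} gives $\langle\Theta\rangle+\bar w\le(1+o(1))v$. By \eqref{eq:reduced}, Markov's inequality and \eqref{eq:mdscales},
\begin{align}
\sup_{\calP_{k,n}}\Pe\le\exp\Big(-(1-o(1))z\Delta+(1+o(1))\frac{z^2v}2\Big)+Ke^{-t}=\exp\Big(-(1+o(1))\frac{n\eta_n^2}{2\rmV}\Big).
\end{align}

\subsection{Converse Proof}
We use the moderate deviations theorem~\cite[Theorem~3.7.1]{dz} in the following form. Let $B$ be a sum of $m$ i.i.d.\ centered, nondegenerate variables whose moment generating function is finite near zero. If $x/\sqrt m\to\infty$ and $x/m\to0$, then $-\log\Pr\{B\ge x\}=(1+o(1))x^2/(2\mathrm{Var}[B])$.

Let $x:=\Delta+\rmC+t=(1+o(1))\Delta$ and $\vartheta:=\mathrm{Var}[B_\rms]/(v+\rmV_\rmc)$. By independence,
\begin{align}
\Pr\{B_\rms+B_\rmc\ge x\}\ge\Pr\{B_\rms\ge\vartheta x\}\Pr\{B_\rmc\ge(1-\vartheta)x\}=\exp\Big(-(1+o(1))\frac{x^2}{2v}\Big).
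\end{align}
By \eqref{eq:mdscales}, the term $e^{-t}$ in \eqref{eq:conv} is negligible in comparison. Hence $\Pe^*\ge\exp(-(1+o(1))n\eta_n^2/(2\rmV))$, which completes the proof.

\appendix
\subsection{Proof of Lemma~\ref{lem:oneshot}}\label{app:oneshot}
Extend both codebooks to infinite independent sequences. Let $J$ be the first index with $d(S^k,\hat S^k(J))\le D$, and put $X^n:=X^n(J)$ and $Y^n:=X^n+Z^n$. When $J\le M$, these are the actual channel input and output. Given $(S^k,Z^n)$, the index $J$ is geometric with mean $1/\Psi(S^k)$, which is finite because $r>0$. The channel codewords are independent of $(S^k,Z^n,J)$. Hence $X^n$ is uniform on the ball and independent of $(S^k,Z^n,J)$. Given $(S^k,Z^n,J,X^n)$, every other channel codeword is still uniform on the ball.

Condition on $(S^k,Z^n,J,X^n)$ and write $q_0:=q(X^n,Y^n)$. We claim that the conditional excess-distortion probability is at most $\min\{1,J/q_0\}$. Since $r\le1$, \eqref{eq:vol} gives $q_0\le M$, so the claim is trivial if $J>M$. If $J\le M$, an excess distortion requires $q(X^n(i),Y^n)\ge iq_0/J$ for some $i\ne J$. Let $\bar X^n$ be an independent uniform point of the ball. Since $r$ is a density, $\E[q(\bar X^n,y^n)]\le1$ for every $y^n$. At $y^n=Y^n$, the union bound gives
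\begin{align}
\sum_{i\ge1}\Pr\Big\{\frac J{q_0}\,q(\bar X^n,y^n)\ge i\Big\}\le\frac J{q_0}\,\E[q(\bar X^n,y^n)]\le\frac J{q_0},
\end{align}
which proves the claim. Averaging over $J$ and applying Jensen's inequality proves the lemma.

\subsection{Proof of Lemma~\ref{lem:letter}}\label{app:letter}
We first show that, for all real $x$,
\begin{align}
\lambda_j(x)\le\E\big[(1-h_j+2h_j^2)(\tilde u(x,G))\big]+Ke^{-\ell}(1+x^2).\label{eq:letter}
\end{align}
For $|h|\le1/2$ we have $0<1/(1+h)\le1-h+2h^2\le2$. If $|x|\le\tau$, then $u=\tilde u$. Keeping the first term of $r_j$ gives $\Lambda_j\le(1+2e^{-\ell})(1-h_j+2h_j^2)(\tilde u)$, and \eqref{eq:letter} follows.

If $|x|>\tau$, we keep the Cauchy term instead. Since $|u|\le|\tilde u|+K|x|$,
\begin{align}
\Lambda_j(x,G)\le\pi e^\ell(1+u^2)g(\tilde u)\le Ke^\ell(1+x^2)e^{-\tilde u^2/4}.
\end{align}
Here $|\tilde u|\ge\sqrt b\,\tau-|G|\ge6\sqrt\ell-|G|$. Splitting according to whether $|G|\le3\sqrt\ell$ gives $\E[e^{-\tilde u^2/4}]\le e^{-9\ell/4}+2e^{-9\ell/2}$. Thus $\lambda_j(x)\le Ke^{-\ell}(1+x^2)$, and \eqref{eq:letter} holds in this case too.

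By \eqref{eq:class}, \eqref{eq:letter} and $1+y\le e^y$,
\begin{align}
\prod_{i=1}^m\E[\lambda_j(T_i)|\calF_{i-1}]\le\exp(-\Gamma_j+Kne^{-\ell}).
\end{align}
The lemma follows because the product $\prod_i\big(\lambda_j(T_i)/\E[\lambda_j(T_i)|\calF_{i-1}]\big)$ has mean one.

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
Define
\begin{align}
\tilde U^k:=\sqrt a\,\tilde s^k+\sqrt D\,G^k,\qquad E^k:=-\sqrt D\,\tilde s^k+\sqrt a\,G^k,\qquad U^k:=\tilde U^k+\frac{s^k-\tilde s^k}{\sqrt a}.
\end{align}
Then $U_i=u(s_i,G_i)$ and $\sqrt a\,U^k-s^k=\sqrt D\,E^k$. Since $a+D=1$, we also have $\|\tilde U^k\|^2+\|E^k\|^2=\|\tilde s^k\|^2+\|G^k\|^2$. The density of $U^k$, evaluated at $U^k$, is $D^{-k/2}g(G^k)$. Writing $\Lambda:=\prod_i\Lambda_j(s_i,G_i)$ and changing measure, we obtain
\begin{align}
\Psi(s^k)=D^{k/2}\,\E\Big[\frac{r(U^k)}{g(G^k)}1\{\|E^k\|^2\le k\}\Big]
\ge\omega_je^{-k\rmR}\,\E\Big[\frac{e^{(\|E^k\|^2-\|\tilde s^k\|^2)/2}}{\Lambda}1\{\|E^k\|^2\le k\}\Big].\label{eq:com}
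\end{align}

Let $G_\parallel$ be the component of $G^k$ along $\tilde s^k$, or along the first axis if $\tilde s^k=0$. Then $\chi:=\|G^k\|^2-G_\parallel^2$ is chi-squared with $k-1$ degrees of freedom and independent of $G_\parallel$, and
\begin{align}
\|E^k\|^2=\big(\sqrt D\|\tilde s^k\|-\sqrt a\,G_\parallel\big)^2+a\chi.
\end{align}
Consider the event
\begin{align}
\calE:=\Big\{\big|\sqrt D\|\tilde s^k\|-\sqrt a\,G_\parallel-\sqrt{Dk(1-\beta)}\big|\le\frac1{\sqrt k},\quad k-1-\frac3a\le\chi\le k-\frac3a\Big\}.
\end{align}
On $\calE$, the first term of $\|E^k\|^2$ lies in $[Dk(1-\beta)-2,\,Dk(1-\beta)+3]$, and the second lies in $[ak-4,\,ak-3]$. Hence
\begin{align}
k-Dk\beta-6\le\|E^k\|^2\le k\quad\text{on }\calE.\label{eq:onE}
\end{align}

The event $\calE$ confines $G_\parallel$ to an interval of length $2/\sqrt{ak}$ centered at $y:=\sqrt{D/a}\,(\|\tilde s^k\|-\sqrt{k(1-\beta)})$. On this interval $g\ge ce^{-y^2}$. It confines $\chi$ to a unit interval at bounded distance from its mean, where its density is at least $c/\sqrt k$ by Stirling's formula. So $\Pr\{\calE\}\ge ck^{-1}e^{-y^2}$. By the Cauchy--Schwarz inequality,
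\begin{align}
\E\Big[\frac{1_\calE}\Lambda\Big]\ge\frac{\Pr\{\calE\}^2}{\E[\Lambda]}\ge\frac{c\,e^{-2y^2}}{k^2\prod_i\lambda_j(s_i)}.\label{eq:cs}
\end{align}
Restrict the expectation in \eqref{eq:com} to $\calE$, insert \eqref{eq:onE} and \eqref{eq:cs}, and take logarithms. This gives the lemma.

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
Work on one side, and put $\kappa':=\min\{|\kappa|,\ell^{-9}\}$ and $\Gamma^*:=\sup_j(\Gamma_j+2\log\omega_j)$. It suffices to prove
\begin{align}
\Gamma^*\ge cn\kappa'^2-K(\ell+ne^{-\ell}).\label{eq:goal}
\end{align}
Indeed, the lemma then follows from \eqref{eq:gamma} and the bound $\min\{\delta,\ell^{-9}\}^2\le4(\kappa_\rms'^2+\beta_\rms+\kappa_\rmc'^2+\beta_\rmc)$.

We need two facts for $p\in\{4,8\}$. First, $|\bar H_p|\le K\ell^4$. So if $e^{-\ell/2}\le|\theta|\le\ell^{-9}$ and $\ell_0$ is large, the list contains a function $h_j=\theta'\bar H_p$ with $\theta'/\theta\in[1/2,1]$ and $j\le4\ell+1$. For this index, $-2\log\omega_j\le K\ell$.

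Second, the generating function of the Hermite polynomials gives $\E[H_p(\tilde u(x,G))]=b^{p/2}H_p([x]_\tau)$ and $\E[H_p(G)]=0$. If $|\tilde u(x,G)|>2\tau$, then $|G|>\tau$ and $|\tilde u(x,G)|\le2|G|$. Clipping at $2\tau$ therefore changes each of these two means by at most $K\E[G^81\{|G|>\tau\}]\le Ke^{-\ell}$. Hence, for all $x$,
\begin{align}
\big|\E[\bar H_p(\tilde u(x,G))]-b^{p/2}H_p([x]_\tau)\big|\le Ke^{-\ell}.\label{eq:mehler}
\end{align}

Choose an absolute constant $\mu_0$ such that $H_8(x)\ge1+(x^8-\mu_0)/2$ for all $x$, and let $\mu:=m^{-1}\sum_i\E[\tilde T_i^8|\calF_{i-1}]$. The rest of the argument is applied to each realization separately.

\emph{Case 1: $\mu>\mu_0$.} Then $m^{-1}\sum_i\E[H_8(\tilde T_i)|\calF_{i-1}]\ge1$. Take $h_j=\theta'\bar H_8$ with $\ell^{-9}/2\le\theta'\le\ell^{-9}$. By \eqref{eq:mehler},
\begin{align}
\Gamma_j\ge m\big(\theta'(b^4-Ke^{-\ell})-K\theta'^2\ell^8\big)\ge cn\ell^{-9},
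\end{align}
which implies \eqref{eq:goal}.

\emph{Case 2: $\mu\le\mu_0$.} Since $\bar H_4(\tilde u(T_i,G))^2\le K(1+\tilde T_i^8+G^8)$, the average over $i$ of its conditional mean is bounded by a constant. By \eqref{eq:mehler}, there is a constant $K_0\ge1$ such that every member $h_j=\theta'\bar H_4$ of the list with $\theta'\kappa\ge0$ satisfies
\begin{align}
\Gamma_j\ge m\big(b^2|\theta'|\kappa'-K_0\theta'^2-Ke^{-\ell}\big).
\end{align}
Let $\theta$ have the sign of $\kappa$ and absolute value $b^2\kappa'/(2K_0)$, which is at most $\ell^{-9}$. If $|\theta|<e^{-\ell/2}$, then $n\kappa'^2\le Kne^{-\ell}$, and \eqref{eq:goal} follows from $\Gamma^*\ge-2\log2$. Otherwise, take $\theta'$ with $\theta'/\theta\in[1/2,1]$ as in the first fact. Then $\Gamma_j\ge m\big(b^4\kappa'^2/(8K_0)-Ke^{-\ell}\big)$, which again gives \eqref{eq:goal}.

\end{document}
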